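# Forgetting at any self-coupling in stochastic associative networks above a temperature of order $1+\sqrt\alpha$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vinci, Galluzzi and Mattia found that Hebbian self-couplings keep a deterministic network of graded units in a recall phase at every memory load $\alpha$, up to a temperature $T\simeq\alpha$. They conjectured that self-couplings play the same role for stochastic binary units. We prove that this extension fails at large load. Consider sequential Glauber dynamics with random patterns and any self-coupling $d\ge0$ that stays bounded as the number $N$ of units grows. If $T\ge C(1+\sqrt\alpha)$, where $C$ is a large absolute constant independent of $d$, then with high probability every initial state is forgotten on the time scale $\tau=1+e^{2d/T}$ of an isolated unit, and the network mixes in time $O(\tau\log N)$. These dynamics generally violate detailed balance, so the known spectral criteria for fast mixing do not apply. Our proof needs no Gibbs measure and also covers weak asymmetric random couplings. For $\alpha\ge16$, we further show that almost perfect recall has a lifetime bounded independently of $N$ at every positive temperature.

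## I. Introduction

Associative networks with Hebbian synapses [2,3] lose their memories when the load $\alpha=P/N$ exceeds a critical value [4]. The classical theory removes the diagonal of the synaptic matrix. Restoring it stabilizes the stored patterns, although the size of their basins of attraction has long been debated [5–7].

Vinci, Galluzzi and Mattia [1] recently studied deterministic graded units with the Hebbian diagonal retained. They found numerically a recall phase at every load, bounded at large $\alpha$ by the line $T\simeq\alpha$, where $T=1/g$ is the inverse gain. They also conjectured that, in large networks, self-couplings act in the same way when the units are discrete and stochastic. If so, a local self-interaction would protect arbitrarily many memories per unit against thermal noise.

The conjecture is hard to test because sequential stochastic dynamics with self-couplings generally violates detailed balance [1,8]. The stationary distribution is then unknown. The classical criterion for ergodicity without reversibility [9] needs $g\sum_j|J_{ij}|$ to be small, whereas here this sum is of order $g\sqrt{\alpha N}$. The spectral criteria of Bauerschmidt and Bodineau [10], Eldan, Koehler and Zeitouni [11], and Anari *et al.* [12] exploit cancellations between the couplings. They give fast mixing above a temperature of order $1+\sqrt\alpha$ when the self-couplings vanish, but they concern Gibbs measures.

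Here we reach a temperature of the same order for every nonnegative self-coupling, with a constant that does not depend on its strength. At large load, stochastic units therefore forget on all but a fraction $O(\alpha^{-1/2})$ of the temperature range in which Ref. [1] finds recall. No retuning of a common self-coupling can prevent this.

The proof follows a linear perturbation along the stochastic trajectory. Gradient estimates of this kind go back to Bakry and Émery [13], with versions for jump processes in Ref. [14]. We also compare the network with independent units, as is done in the dynamical theory of spin glasses [15,16]. The new step is to apply this comparison only to the *order* of the updates, and to show that almost every order contracts perturbations.

## II. Hebbian networks of stochastic units with self-couplings

Let $\xi^1,\dots,\xi^P$ be independent uniform vectors in $\{\pm1\}^N$, with $P=\lfloor\alpha N\rfloor$. We write the self-coupling $d\ge0$ separately from the matrix

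$$
J_{ij}=\frac1N\sum_{\mu=1}^P\xi_i^\mu\xi_j^\mu\quad(i\ne j),\qquad J_{ii}=0 .
$$

The Hebbian value is $d=P/N$. At rate one, each unit $s_i\in\{\pm1\}$ is redrawn with mean $\tanh[g((Js)_i+ds_i)]$. Replacing the spins by their means gives the graded network of Ref. [1]. The overlaps are $m_\mu=\xi^\mu\cdot s/N$.

Set $K=gJ$, $b=Ks$ and $x_i=s_ib_i$. Unit $i$ flips at rate

$$
c_i(s)=c(x_i),\qquad c(x)=\frac1{1+e^{2(gd+x)}} . \tag{1}
$$

This defines a Markov chain for any real matrix $K$ with zero diagonal. We denote its generator by $L$ and its semigroup by $\mathsf P_t$. An isolated unit has mean flip time

$$
\tau=1/c(0)=1+e^{2gd}.
$$

Write $x^\pm=\max(\pm x,0)$. We will use the elementary properties

$$
\begin{gathered}
c'=-2c(1-c),\qquad |c''|\le4c,\qquad c(x)+c(-x)\ge1/\tau,\\
\tau c(x)\le e^{2x^-},\qquad \tau c(x)\le2e^{-2x}\quad\text{for }x\ge0 .
\end{gathered}\tag{2}
$$

Below, $|\cdot|$ is the Euclidean norm of a vector, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms of a matrix. The state $s^j$ is $s$ with unit $j$ flipped. Define

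$$
\partial_jf(s)=\frac{s_j}{2}\,[f(s)-f(s^j)],\qquad \|\nabla f\|_\infty=\max_s|\nabla f(s)| .
$$

Note that $\partial_jf$ does not depend on $s_j$.

## III. Phase diagram $(\alpha,1/g)$

Throughout, $\alpha$ and $T$ are fixed as $N\to\infty$, and $d$ stays bounded.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\alpha>0$, $d\ge0$ and $T\ge C(1+\sqrt\alpha)$. With probability tending to one over the patterns, the following hold for every initial state.*

*(a) For all $\mu$ and $t\ge0$,*

$$
\mathbb E\,m_\mu(t)^2\le4e^{-2t/(3\tau)}+24\tau/N .
$$

*(b) The law of $s(t)$ is within total variation distance $2Ne^{-t/(3\tau)}$ of the stationary law.*

*(c) With probability $1-o(1)$, uniformly in the initial state, at most $N/10$ flips occur by time $\tau/100$.*

Parts (a) and (c) show that the memory time is of order $\tau$, whatever the size of the network. By (b), after a time $O(\tau\log N)$ no recall criterion can tell which pattern was cued.

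Theorem 1 follows from a statement in which the couplings need be neither Hebbian nor symmetric. Fix $\eta=10^{-4}$. Call a random zero-diagonal matrix $K$ *weak* if it satisfies two conditions.

- **(H1)** For each deterministic $X$ with $\|X\|_F\le1$, we have $\Pr\big[\,|\sum_{ij}K_{ij}X_{ij}|>\eta\,\big]\le2e^{-130N}$.
- **(H2)** With probability tending to one, the average of $\exp(NK_{ij}^2/\eta^2)$ along every row and every column is at most $2$.

**Theorem 2.** *Let $K$ be weak and let $\tau$ be bounded. With probability tending to one over $K$, the chain (1) satisfies*

$$
\|\nabla\mathsf P_tf\|_\infty\le2e^{-t/(3\tau)}\,\|\nabla f\|_\infty\qquad\text{for all }f\text{ and all }t\ge0 . \tag{3}
$$

*Conclusions (a)–(c) also hold, with (a) valid for the overlap with any vector in $\{\pm1\}^N$.*

Appendix A shows that $K=gJ$ is weak when $T\ge C(1+\sqrt\alpha)$. It also shows this for the partially or fully asymmetric Sherrington–Kirkpatrick couplings of Ref. [17], above an absolute temperature.

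At lower temperatures we obtain a much weaker conclusion, but one that holds for every $T>0$.

**Theorem 3.** *Let $\alpha\ge16$, $d\ge0$ and $T>0$, and start the Hebbian network at $\xi^1$. With probability tending to one over the patterns, the expected time for $m_1$ to fall below $1-2\times10^{-4}$ is at most $\tau\,(6+7\sqrt\alpha/T)$.*

By comparison, the zero-temperature formula of Ref. [1] predicts a permanent overlap that tends to one as $\alpha\to\infty$.

## IV. Tangent dynamics

For $i\ne j$, let $\rho_{ij}(s)=c_i(s^j)/c_i(s)-1$. Applying $\partial_j$ to each term of $Lf=\sum_ic_i(s)[f(s^i)-f(s)]$ gives

$$
\begin{aligned}
\partial_jLf={}&-[c(x_j)+c(-x_j)]\,\partial_jf
+\sum_{i\ne j}c_i(s^j)\,[\partial_jf(s^i)-\partial_jf(s)]\\
&+\sum_{i\ne j}s_is_j\,c_i\,\rho_{ij}\,\partial_if .
\end{aligned}\tag{4}
$$

We now attach to the chain a vector $v(t)\in\mathbb R^N$ that transports gradients. Each unit carries a label, *active* or *silent*, and all units start active. The vector evolves by three rules.

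1. **Flip.** When unit $i$ flips, it becomes active. Using the values just before the flip, we simultaneously set
$$
v_i\leftarrow\sum_{j\ne i}s_is_j\rho_{ij}v_j,\qquad v_j\leftarrow(1+\rho_{ij})v_j\quad(j\ne i).
$$
2. **Erasure.** An active unit $i$ becomes silent at rate $c(-x_i)$. Then $v_i\leftarrow0$, and the spins do not change.
3. **Drift.** Between these events, $\dot v_j=-v_j\sum_{i\ne j}c_i\rho_{ij}$.

Silent units always have $v_i=0$. For fixed $N$, the supremum of $|v|$ over a bounded time interval has finite moments. Indeed, each flip multiplies $|v|$ by at most a constant, the drift is bounded, and the number of flips is dominated by a Poisson variable.

By (4), the generator of the joint process maps $v\cdot\nabla f(s)$ to $v\cdot\nabla Lf(s)$. Hence $v(u)\cdot\nabla\mathsf P_{t-u}f(s(u))$ is a martingale in $u$, and

$$
v(0)\cdot\nabla\mathsf P_tf(s(0))=\mathbb E\,[\,v(t)\cdot\nabla f(s(t))\,]. \tag{5}
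$$

To prove (3), it thus suffices to bound $\mathbb E|v(t)|$.

Suppose that all $|K_{ij}|\le0.1$. Flipping $j$ changes $x_i$ by $-2s_is_jK_{ij}$, so (2) and Taylor's formula give

$$
|\rho_{ij}|\le5|K_{ij}|,\qquad \big|s_is_j\rho_{ij}-4(1-c_i)K_{ij}\big|\le12K_{ij}^2 . \tag{6}
$$

The value assigned to $v_i$ at a flip is therefore

$$
v_i^{\rm new}=4(1-c_i)(Kv)_i+R_i,\qquad |R_i|\le12\sum_jK_{ij}^2|v_j| . \tag{7}
$$

**Lemma 1.** *For any zero-diagonal matrix with $\kappa=\|K\|\le0.1$,*

$$
\mathbb E|v(t)|^2\le e^{(53\kappa^2-1/\tau)t}\,|v(0)|^2 .
$$

*Proof.* The three rules give

$$
\frac{d}{dt}\mathbb E|v|^2=\mathbb E\sum_i\Big[-[c(x_i)+c(-x_i)]v_i^2+c_i(v_i^{\rm new})^2+c_i\sum_{j\ne i}\rho_{ij}^2v_j^2\Big].
$$

The matrix $(K_{ij}^2)$ has row and column sums at most $\kappa^2$, so its operator norm is at most $\kappa^2$. By (7), $|v^{\rm new}|\le(4\kappa+12\kappa^2)|v|\le5.2\kappa|v|$. By (6), the last term sums to at most $25\kappa^2|v|^2$. Now use $c_i\le1$ and (2). ∎

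With (5), this already gives exponential decay of gradients for every deterministic matrix with $53\|K\|^2\tau<1$, symmetric or not. For the Hebbian network at large load, however, it covers only $T\gtrsim\alpha/\log\alpha$. The loss arises because a unit in a strong field can flip $\tau$ times faster than an isolated one. To remove it, we follow the perturbation over a whole interval $[0,\tau]$.

## V. Order of the updates

From now on $K$ is weak. We recall that the unit ball of an $n$-dimensional normed space has a $1/4$-net with at most $9^n$ points. The supremum of a bilinear form over two unit balls is at most twice its maximum absolute value over two such nets.

Thus (H1) gives $\|K\|\le2\eta$ with probability tending to one. We work on this event and on that of (H2). For every state,

$$
|b|\le2\eta\sqrt N,\qquad \sum_i|b_i|\le2\eta N . \tag{8}
$$

The inequalities $u^2\le2e^u$ and $uw\le e^u+w\log^+w$, for $u,w\ge0$, also give

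$$
\sum_jK_{ij}^4\le\frac{4\eta^4}N,\qquad
\sum_iK_{ij}^2w_i\le\eta^2\Big(2+\frac1N\sum_iw_i\log^+w_i\Big) \tag{9}
$$

for all nonnegative weights $w_i$.

A *word* is a sequence of units $(i_1,\dots,i_k)$ of length $k\le M:=24N$. A *path* along it is a sequence $z^0,\dots,z^k\in\mathbb R^N$ in which $z^e$ and $z^{e-1}$ can differ only in coordinate $i_e$. Let $\pi_i$ be the last position of unit $i$ in the word. Let $p(e)$ be the last position before $e$ occupied by unit $i_e$. Either is set to $0$ if there is no such position.

Call a word *good* if it and all its prefixes satisfy

$$
\Big(\sum_i(Kz^{\pi_i})_i^2\Big)^{1/2}\le2\eta\max_e|z^e|\qquad\text{for every path}, \tag{G1}
$$

$$
\sum_{e=1}^k\big|\big(K(z^e-z^{p(e)})\big)_{i_e}\big|\le48\eta N\qquad\text{for every path in }\{\pm1\}^N . \tag{G2}
$$

Condition (G1) says that the couplings remain weak even when each unit reads its input at a different moment. Condition (G2) bounds the total change of the fields between successive updates of the same unit.

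**Lemma 2.** *With probability tending to one over $K$, for every $k\le M$ the fraction of words of length $k$ that are not good is at most $e^{-71N}$.*

*Proof.* Fix a word. For (G1), consider the bilinear form

$$
\sum_iy_i(Kz^{\pi_i})_i=\sum_{ij}K_{ij}X_{ij},\qquad X_{ij}=y_iz_j^{\pi_i}.
$$

Here $\|X\|_F\le|y|\max_e|z^e|$. The paths form a linear space of dimension $N+k\le25N$, which we norm by $\max_e|z^e|$. Using nets for $y$ and $z$, condition (G1) follows from at most $9^{26N}$ instances of the bound in (H1).

For (G2), fix the path and the signs $\epsilon_e$ of the summands. There are at most $2^{N+2k}\le2^{49N}$ choices. The signed sum equals $\sum_{ij}K_{ij}X_{ij}$, where

$$
X_{ij}=\sum_{e:\,i_e=i}\epsilon_e\big(z_j^e-z_j^{p(e)}\big).
$$

Let $n_i$ count the occurrences of $i$ in the word. Clearly $|X_{ij}|\le2n_i$. For fixed $i$ the intervals $(p(e),e]$ are disjoint, so also $|X_{ij}|\le2n_j$. Hence

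$$
\|X\|_F^2\le4\sum_{ij}n_in_j=4k^2\le(48N)^2,
$$

and (H1) applies again.

Including all prefixes, a given word of length $M$ fails to be good with probability at most $2M(9^{26N}+2^{49N})e^{-130N}$. This is at most $e^{-72N}$ for large $N$, and Markov's inequality proves the claim for $k=M$. The claim for smaller $k$ follows because every extension of a bad word is bad. ∎

Fix a matrix $K$ satisfying this lemma. The flips and erasures of the joint process, listed in order of occurrence, spell a word. This word depends on $K$, so Lemma 2 does not apply to it directly. The next lemma shows that the dependence is too weak to select a bad word. Define

$$
D(t)=\int_0^t\sum_ic_i\log^+(\tau c_i)\,du .
$$

**Lemma 3.** *With probability $1-o(1)$, uniformly in the initial state, the events up to time $\tau$ spell a good word of length at most $23N$, and $D(\tau)<7N$. Conclusion (c) of Theorem 1 also holds.*

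*Proof.* Give a flip of unit $i$ the *cost* $y=x_i^-$, and an erasure the cost $y=x_i^+$, both evaluated just before the event. By (2), an event of cost $y$ has rate at most $e^{2y}/\tau$.

*Step 1: cheap words are good.* By (8), at least half of the units have $x_i\le1/4$. Each of them flips at rate at least $e^{-1/2}/\tau$, so the total event rate is always at least $N/(4\tau)$. A specified event of cost $y$ therefore comes next with conditional probability at most $4e^{2y}/N$.

Given the initial state, a specified sequence of $k$ events has a determined total cost. If that cost is at most $9N$, the sequence has probability at most $(4/N)^ke^{18N}$. Each word of length $k$ corresponds to at most $2^k$ event sequences. By Lemma 2, the probability that, for some $k\le M$, the first $k$ events have cost at most $9N$ and spell a bad word is at most

$$
M\,8^M e^{18N}e^{-71N}=o(1).
$$

We exclude this event.

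*Step 2: flips against the field.* By (2), flips with $x_i\ge-1$ occur at total rate at most $e^2N/\tau$. The sum of $x_i^+$ over flips grows at mean rate at most $N/(e\tau)$, and the sum of $(x_i^+)^2$ at mean rate at most $N/\tau$. Chebyshev's inequality for the compensated sums shows that, with probability $1-O(1/N)$, up to time $\tau$,

$$
\#\{\text{flips with }x_i\ge-1\}\le8N,\qquad \sum_{\rm flips}x_i^+\le N . \tag{10}
$$

We work on this event too.

*Step 3: the word stays cheap.* We show by induction that every initial segment of events in $[0,\tau]$ is good, has length at most $23N$, and has cost at most $8N$.

Suppose this holds for the first $k-1$ events. By (8), one more event costs at most $N$. Step 1 then shows that the first $k$ events spell a good word, so (G2) applies to the path of the spins.

A flip reverses $x_i$, and until the next flip of the same unit, $x_i$ changes only through $b_i$. The cost of a flip is therefore at most $x_i^+$ at the previous flip of that unit, plus the intervening increments of $b_i$. For a unit's first flip, $|b_i(0)|$ replaces the first term. Summing, and using (8), (10) and (G2),

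$$
\sum_{\rm flips}x_i^-\le\sum_{\rm flips}x_i^++\sum_i|b_i(0)|+48\eta N\le3N . \tag{11}
$$

A unit is erased at most once before its first flip and at most once after each flip. The same comparison therefore gives

$$
\sum_{\rm erasures}x_i^+\le\sum_{\rm flips}x_i^-+\sum_i|b_i(0)|+48\eta N\le5N .
$$

The total cost is thus at most $8N$. By (10) and (11) there are at most $11N$ flips, and hence at most $12N$ erasures. This closes the induction.

*Step 4: the remaining claims.* The process $D$ is the compensator of $\sum_{\rm flips}\log^+(\tau c_i)$. By (2) and (11), this sum is at most $6N$ at time $\tau$. Its difference from $D(\tau)$ has second moment at most $N\tau\log^2\tau$. Hence $D(\tau)<7N$ with probability $1-o(1)$.

Finally, up to time $\tau/100$, the bounds in (10) can be replaced by $0.075N$ and $0.004N$. The first inequality in (11) then allows at most $0.009N$ flips with $x_i<-1$. The total is below $N/10$. ∎

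## VI. Contraction over one flip time

We now prove Theorem 2. Let $\sigma$ be the earliest of three times:

- the time $\tau$;
- the time at which $D$ reaches $7N$;
- the time of the first event that makes the word bad or longer than $M$.

By Lemma 3, $\Pr[\sigma<\tau]=o(1)$, uniformly in the initial state. Set $S=\sup_{t<\sigma}|v(t)|$, and write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

**The martingale part.** Let $\widetilde N_i$ be the number of flips of unit $i$ minus its compensator, and define

$$
W_j(t)=\sum_{i\ne j}\int_0^t\rho_{ij}(s(u-))\,v_j(u-)\,d\widetilde N_i(u).
$$

By the rules of Sec. IV, $dv_j=dW_j$ except at events of unit $j$. Applying (9) with $w_i=\tau c_i$ gives

$$
\int_0^\sigma\max_j\sum_ic_iK_{ij}^2\,dt\le\eta^2\Big(2+\frac{D(\sigma)}N\Big)\le9\eta^2 .
$$

Together with (6), this yields

$$
\mathbb E|W(\sigma)|^2=\mathbb E\int_0^\sigma\sum_jv_j^2\sum_{i\ne j}c_i\rho_{ij}^2\,dt\le225\,\eta^2\,\|S\|_2^2 .
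$$

Define the two maximal functions

$$
W^*=\Big(\sum_j\sup_{t\le\sigma}W_j(t)^2\Big)^{1/2},\qquad
Y^*=\Big(\sum_j\sup_{t\le\sigma}(KW(t))_j^2\Big)^{1/2}.
$$

Doob's inequality in each coordinate, with $\|K\|\le2\eta$, gives

$$
\|W^*\|_2\le30\eta\|S\|_2,\qquad \|Y^*\|_2\le60\eta^2\|S\|_2 . \tag{12}
$$

**The remaining part.** The vector $z=v-W$ is constant between events, and at an event of unit $i$ only $z_i$ changes. Its successive values before $\sigma$ therefore form a path along a good word. Their norms are at most $S+W^*$.

Fix $t<\sigma$. If unit $i$ has had no event by time $t$, then $z_i(t)=v_i(0)$. Let $U(t)$ be the vector $v(0)$ restricted to these units.

For any other unit, let $t_i$ be the time of its last event, which has position $\pi_i$ in the current word. Then $z_i(t)=v_i(t_i)-W_i(t_i)$. If the event is an erasure, $v_i(t_i)=0$. If it is a flip, (7) and (9) give

$$
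|v_i(t_i)|\le4\big|(Kz^{\pi_i})_i\big|+4\big|(KW(t_i-))_i\big|+\frac{24\eta^2S}{\sqrt N}.
$$

Here we used $(Kz^{\pi_i-1})_i=(Kz^{\pi_i})_i$, which holds because $K_{ii}=0$. Taking the Euclidean norm over $i$, applying (G1), and adding back $W(t)$, we obtain

$$
|v(t)|\le|U(t)|+Z,\qquad Z=8\eta(S+W^*)+4Y^*+2W^*+24\eta^2S . \tag{13}
$$

By (12), $\|Z\|_2\le0.007\|S\|_2$. Since $S\le|v(0)|+Z$ and $\|S\|_2$ is finite, it follows that $\|Z\|_2\le0.01|v(0)|$.

**Contraction.** A unit that has had no event is active, so by (2) its event rate is at least $1/\tau$. Hence $\mathbb E|U(t)|^2\le e^{-t/\tau}|v(0)|^2$.

On $\{\sigma=\tau\}$, inequality (13) holds almost surely at each fixed $t\le\tau$. On the complement we use Cauchy–Schwarz and Lemma 1, whose bound does not grow with $N$. Uniformly in $t\le\tau$ and in the initial condition,

$$
\mathbb E|v(t)|\le\big(e^{-t/(2\tau)}+0.01+o(1)\big)|v(0)| .
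$$

For large $N$, the factor is at most $1.02$ for all $t\le\tau$, and at most $2/3$ at $t=\tau$. By (5) and the semigroup property,

$$
\|\nabla\mathsf P_tf\|_\infty\le1.02\,(2/3)^{\lfloor t/\tau\rfloor}\|\nabla f\|_\infty ,
$$

which implies (3).

**Overlaps and mixing.** Extend a function $F$ multilinearly to $[-1,1]^N$. Its gradient at any point is an average of its gradients at the vertices, so

$$
|F(s)-F(s')|\le2\sqrt N\,\|\nabla F\|_\infty . \tag{14}
$$

An indicator function has $\|\nabla f\|_\infty\le\sqrt N/2$. Applying (14) to $F=\mathsf P_tf$, and averaging $s'$ over the stationary law, proves (b).

An overlap $m$ has $\|\nabla m\|_\infty=N^{-1/2}$. The dynamics is invariant under $s\mapsto-s$, so $\mathsf P_tm$ is odd. Taking $s'=-s$ in (14) gives $|\mathbb E\,m(t)|\le2e^{-t/(3\tau)}$. The martingale $\mathsf P_{t-u}m(s(u))$ gives

$$
\operatorname{Var}m(t)=\int_0^t\mathbb E\sum_i4c_i\,(\partial_i\mathsf P_{t-u}m)^2\,du\le\frac{24\tau}N .
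$$

This proves (a), and (c) was proved in Lemma 3. Theorem 2 follows, and Appendix A then gives Theorem 1. ∎

## VII. Almost perfect recall at low temperature

We now prove Theorem 3. Let $B$ be the set of states that differ from $\xi^1$ in at most $10^{-4}N$ units. Appendix B shows that, for $\alpha\ge16$, the following hold with probability tending to one:

- $\|J\|\le2.26\sqrt\alpha$;
- every $s\in B$ has at least $N/4$ units with $s_i=\xi_i^1$ and $x_i\le0$.

Since $K=gJ$ is symmetric, the function $V(s)=\xi^1\cdot s-\frac12s\cdot Ks$ satisfies

$$
LV=2\sum_ic(x_i)\,(x_i-\xi_i^1s_i).
$$

We bound the summands using (2). A correct unit contributes $c(x_i)(x_i-1)$. This is at most $-1/\tau$ if $x_i\le0$, and at most $e^{-3}/\tau$ in every case. A wrong unit contributes $c(x_i)(x_i+1)\le2/\tau$. Throughout $B$, therefore,

$$
LV\le\frac{2N}\tau\Big(-\frac14+e^{-3}+2\times10^{-4}\Big)\le-\frac N{3\tau}.
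$$

The range of $V$ is at most $(2+g\|J\|)N$. By optional stopping, the expected exit time from $B$ is at most

$$
3\tau(2+g\|J\|)\le\tau(6+7g\sqrt\alpha).\qquad∎
$$

## VIII. Discussion

A self-coupling makes a deterministic graded unit bistable, so that it can hold a sign indefinitely. It only slows down a stochastic unit. Theorem 1 shows that, for $T\ge C(1+\sqrt\alpha)$, the rest of the network cannot extend this memory time by more than a constant factor. The recall phase of Ref. [1] therefore does not carry over to sequential stochastic dynamics at large load. Our results do not contradict the findings of that paper for deterministic units.

Equation (1) suggests why the temperature threshold can be uniform in $d$. As $d\to\infty$, the ratio $c(x)/c(-x)$ tends to $e^{-4x}$, whereas it equals $e^{-2x}$ at $d=0$. An arbitrarily strong self-coupling thus only doubles the bias exerted by the other units. This observation is not a proof, because at any fixed $d>0$ the departure from detailed balance involves an extensive number of units.

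The results have three limitations.

- The constant $C$ is large and has not been optimized. The comparison with the line $T\simeq\alpha$ is informative only at large load, and for $d=0$ the reversible theory [10–12] gives far better constants.
- The order $1+\sqrt\alpha$ is that of the spin-glass temperature predicted for $d=0$ [4], but we have not proved slow mixing below it.
- For $T<C(1+\sqrt\alpha)$, Theorem 3 bounds only the time to leave a small neighborhood of the pattern. Whether a partial overlap survives in that region is left open.

## Appendix A: Weakness of the Hebbian couplings

We use the Hanson–Wright inequality [18]. If $\zeta$ has independent uniform $\pm1$ entries and $A$ has zero diagonal, then

$$
\Pr[\,|\zeta\cdot A\zeta|>t\,]\le2\exp\big[-c_0\min\big(t^2/\|A\|_F^2,\;t/\|A\|\big)\big],
$$

where $c_0>0$ is an absolute constant.

Let $\|X\|_F\le1$. Since $K_{ii}=0$, we may assume that $X$ has zero diagonal. Then

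$$
\sum_{ij}K_{ij}X_{ij}=\frac gN\sum_\mu\xi^\mu\cdot X\xi^\mu .
$$

This is a quadratic form in the $NP$ pattern entries. Its matrix has Frobenius norm at most $g\sqrt P/N$ and operator norm at most $g/N$. The probability in (H1) is therefore at most

$$
2\exp\big[-c_0N\min(\eta^2T^2/\alpha,\;\eta T)\big].
$$

So (H1) holds when $T\ge C(1+\sqrt\alpha)$ and $C$ is large enough.

For fixed $i$, the entries $K_{ij}$ with $j\ne i$ are independent. Moreover, $NK_{ij}^2\le g^2\alpha Q^2$, where $Q$ is a sum of $P$ independent signs divided by $\sqrt P$. Such a sum satisfies $\mathbb Ee^{uQ^2}\le(1-2u)^{-1/2}$ for $0\le u<1/2$.

Increase $C$ so that $g^2\alpha/\eta^2\le1/10$. The variables $\exp(NK_{ij}^2/\eta^2)$ then have mean at most $1.12$ and bounded fourth moment. A row average exceeds $2$ with probability $O(N^{-2})$. A union bound and the symmetry of $K$ give (H2).

Finally, let $K_{ij}$ be centered Gaussian with variance $\beta^2/N$, and let the jointly Gaussian pairs $(K_{ij},K_{ji})$, $i<j$, be independent. The correlation within a pair may be arbitrary. The linear form in (H1) has variance at most $2\beta^2/N$, and the argument for (H2) is unchanged. These couplings are thus weak whenever $\beta$ is below an absolute constant.

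## Appendix B: Fields near a stored pattern

By the Bai–Yin theorem [19], for $\alpha>1$ the extreme eigenvalues of $N^{-1}\sum_\mu\xi^\mu(\xi^\mu)^{\mathsf T}$ converge in probability to $(\sqrt\alpha\pm1)^2$. Removing the diagonal gives $\|J\|\to1+2\sqrt\alpha$. For $\alpha\ge16$, this limit is at most $2.25\sqrt\alpha$.

Let $h_i=\xi_i^1(J\xi^1)_i$. Conditionally on $\xi^1$, the variable $h_i$ equals $(N-1)/N$ plus $P-1$ independent centered terms, one for each other pattern. Each term has variance $(N-1)/N^2$ and fourth moment at most $3/N^2$. The terms of one pattern at two distinct units have covariance $1/N^2$.

By Lyapunov's central limit theorem, for $i\ne k$ the pair $(h_i,h_k)$ converges in law to two independent Gaussian variables with mean $1$ and variance $\alpha$. By Chebyshev's inequality, the fraction of units with $h_i\le-\sqrt\alpha/4$ converges in probability to

$$
\Phi\big(-\tfrac14-\alpha^{-1/2}\big)\ge\Phi\big(-\tfrac12\big)>0.3,
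$$

where $\Phi$ is the standard normal distribution function.

For every $s\in B$,

$$
|J(s-\xi^1)|^2\le2.26^2\,\alpha\cdot4\times10^{-4}N .
$$

Hence at most $0.033N$ fields differ from their values at $\xi^1$ by more than $\sqrt\alpha/4$. Discarding these units and the wrong ones leaves more than $N/4$ correct units with $x_i\le0$.
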